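\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[margin=1in]{geometry}
\newtheorem{prop}{Proposition}
\newtheorem{them}{Theorem}
\newtheorem{coro}{Corollary}
\newtheorem{lemm}{Lemma}
\theoremstyle{definition}
\newtheorem{assu}{Assumption}
\newtheorem{algo}{Algorithm}
\newtheorem*{remk}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\FDP}{\mathrm{FDP}}
\newcommand{\POW}{\mathrm{POW}}
\newcommand{\DIS}{\mathrm{DIS}}
\newcommand{\im}{\operatorname{Im}}

\begin{document}

\title{\bf Minimax rates for factor-adjusted multiple testing of general alternatives}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Factor-adjusted multiple testing tries to reproduce an oracle that knows the latent factors. For $m$ tests, $n$ observations and non-sparse alternatives, Du and Wu (2020) obtained convergence to the oracle when the non-zero effects are of constant size and $\log m=o(\sqrt n)$. We construct a procedure, the DeFAT, that needs no relation between $m$ and $n$. Under an identifiability condition, we bound its distance to the oracle for effects of any size. If the non-null z-scores have means at least $\mu$ in absolute value, with $\mu>0$ fixed and unknown, then its decisions, false discovery proportion and power approach those of the oracle at the rate $n^{-1/2}+\exp(-\mu\sqrt{\log m})$. No procedure can reproduce the decisions of the oracle at a faster rate. Shrinking and growing $\mu$ are also treated.
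\end{abstract}

\section{Introduction}

The false discovery rate (FDR) of Benjamini and Hochberg (1995) can be controlled by simple thresholding rules when the p-values are independent or weakly dependent (Storey et al., 2004). Under strong correlation, the false discovery proportion (FDP) of these rules stays random however many tests there are (Efron, 2007).

Leek and Storey (2008) and Friguet et al.\ (2009) attributed such correlation to latent factors $z_i$ in the model
\begin{equation}\label{model}
y_{ij}=\alpha_j+\beta_j'x_i+\gamma_j'z_i+\varepsilon_{ij},\qquad i\le n,\ j\le m.
\end{equation}
To test $\alpha_j=0$, one estimates the contribution of the factors and subtracts it. The benchmark is the oracle that subtracts the true contribution.

Fan et al.\ (2012), Wang et al.\ (2017), Fan et al.\ (2019) and Lan and Du (2019) developed this approach for sparse effects. Du and Wu (2020) allowed any proportion of alternatives. Their main theorem states that the FDP and the power of their AdaFAT converge to those of the oracle if $\log m=o(\sqrt n)$ and the non-zero $|\alpha_j|$ lie between two positive constants. The non-null z-scores then have means of order $\sqrt n$. Harada (2026) proved consistency of a redescending M-estimator, with known loadings and scales, when the smallest of these means diverges. In both papers the oracle has power tending to one. Neither covers many alternatives that overlap the nulls.

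Overlap has been studied for the estimation of an empirical null, which corresponds to one factor with equal known loadings. Jin and Cai (2007) and Cai and Jin (2010) used Fourier methods under conditions on the distribution of the effects. Kotekal and Gao (2024) removed these conditions. For a constant non-null proportion below one half, they showed that the minimax error for the null mean is $(\log m)^{-1/2}$. Carpentier et al.\ (2021) used Chebyshev polynomials for one-sided effects. Roquain and Verzelen (2022) determined when an oracle can be mimicked under arbitrary non-null distributions.

In this paper we ask how fast the oracle in model (\ref{model}) can be approached, with unknown loadings, unknown variances and correlated errors. Let $\mu$ be a lower bound on the absolute means of the non-null z-scores. We propose a deconvolution procedure, the DeFAT, that improves on the theorem of Du and Wu (2020) in three ways.
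\begin{enumerate}[(1)]
\item Their conclusion holds with no relation between $m$ and $n$, with no upper bound on the effects, and with $\mu\to\infty$ at any prescribed speed in place of $\mu\asymp\sqrt n$. For unrestricted proportions of alternatives, $\mu\to\infty$ is necessary.
\item Under an identifiability condition, no lower bound on the effects is needed, and we obtain an explicit rate for every $\alpha$.
\item For $0\le\mu=O((\log m)^{1/6})$, the minimax rate for the fraction of decisions that differ from those of the oracle is
\[
\frac1{\sqrt n}+\frac{\mu}{\sinh(\mu\sqrt{\log m})},
\]
and the DeFAT attains it without knowing $\mu$. Here we assume $\log m\le\sqrt n/\log^4n$ unless $\mu$ is bounded away from zero.
\end{enumerate}
At $\mu=0$ the second term is the rate of Kotekal and Gao (2024). Any fixed $\mu>0$ makes it smaller than every power of $1/\log m$. To our knowledge, this dependence on $\mu$ is new even for the empirical null.

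Section \ref{sec:des} describes the procedure, section \ref{sec:res} states the results, and section \ref{sec:con} lists what remains open. The proofs are in the appendices.

\begin{remk}
We write $\mathbf 1_n$ for the vector of ones, $Q(X)=I-X(X'X)^{-1}X'$, and $\|\cdot\|$ for the Euclidean or spectral norm. The variables $G,G'$ are standard normal and independent of everything else, with density $\phi$ and distribution function $\Phi$. Limits are taken as $\min\{m,n\}\to\infty$ along an arbitrary sequence of models, so the upper bounds are uniform over the stated classes. At $\mu=0$, $\mu/\sinh(a\mu)$ means $1/a$.
\end{remk}

\section{Model Description}\label{sec:des}

\subsection{Model Setup}

In matrix form, model (\ref{model}) is $Y=\mathbf 1_n\alpha'+XB+Z\Gamma+E$, where $X$ is $n\times p$, $Z$ is $n\times q$, and $p\ge0$, $q\ge1$ are fixed. We condition on $X$ and on the parameters. Let $\I_0=\{j:\alpha_j=0\}$ and its complement $\I_1$ have sizes $m_0$ and $m_1$. Put $c_n=\|Q(X)\mathbf 1_n\|$ and $\mathbf e=Q(X)\mathbf 1_n/c_n$. Then
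\[
\vartheta:=Y'\mathbf e=c_n\alpha+\Gamma'\zeta+\eta,\qquad \zeta=Z'\mathbf e,\quad\eta=E'\mathbf e.
\]
With $\sigma_j^2=\mathrm{var}(\varepsilon_{ij})$, define $u_j=c_n\alpha_j/\sigma_j$, $g_j=\gamma_j/\sigma_j$ and $\eta_j^*=\eta_j/\sigma_j$. The oracle and adjusted statistics are
\[
t_{ora,j}=\frac{\vartheta_j-\gamma_j'\zeta}{\sigma_j}=u_j+\eta_j^*,\qquad
t_{adj,j}=\hat t_j(\hat\zeta),\quad\text{where}\quad \hat t_j(v)=\frac{\vartheta_j-\hat\gamma_j'v}{\hat\sigma_j}.
\]

\subsection{Methodology}

Let $\widetilde X=(\mathbf 1_n,X)$, $N=n-p-1$ and
\[
\delta=\frac1{\sqrt{\min\{m,n\}}},\quad \ell=\log\frac1\delta,\quad
L=\min\Big\{\log m,\frac{\sqrt n}{\log^4n}\Big\},\quad L_*=L-3\log L.
\]
There are two tuning parameters: a search radius $\rho\to\infty$ with $\rho\le\ell$, and a fixed integer $A\ge2$. The first algorithm estimates the loadings by principal components, as in Bai and Ng (2002) and Du and Wu (2020). It then maximizes an estimated number of nulls.

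\begin{algo}[Pilot]\leavevmode
\begin{enumerate}[(S1)]
\item Let $\widetilde Y=Q(\widetilde X)Y$, with columns $\widetilde Y_j$. Let $\hat q$ count the eigenvalues of $\widetilde Y\widetilde Y'$ above $mN\delta$, and let $\widehat Z$ be $\sqrt N$ times the matrix of corresponding unit eigenvectors. Set
\[
\hat\gamma_j=\widehat Z'\widetilde Y_j/N,\qquad
\hat\sigma_j=\max\{\delta,\ \|\widetilde Y_j-\widehat Z\hat\gamma_j\|/\sqrt N\}.
\]
\item With $a_0=\sqrt L/2$, let $\tilde\zeta$ maximize $\sum_jk(\hat t_j(v))$ over $\|v\|\le\rho$, where
\[
k(x)=\int_{-1}^1(1-|y|)\,e^{a_0^2y^2/2}\cos(a_0yx)\,dy.
\]
\end{enumerate}
\end{algo}

To refine the pilot, we want a score whose expectation has slope one at the nulls and is very small at the alternatives. If $F$ is entire of exponential type, then $f(x)=\E F(x+\mathrm iG)$ satisfies $\E f(u+G)=F(u)$. So we may design the expectation $F$ directly. We use rescalings of the odd entire functions
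\begin{equation}\label{psi}
\psi_s(z)=\frac{z}{D_s}\int_0^1\cosh(sy)\cos\big(y\sqrt{z^2-s^2}\big)\,dy,\qquad D_s=\int_0^1\cosh^2(sy)\,dy.
\end{equation}
They satisfy $\psi_s'(0)=1$, while $\psi_s(x)=O(se^{-s})$ for all real $|x|\ge s$.

\begin{algo}[DeFAT]\leavevmode
\begin{enumerate}[(S1)]
\item Put $s_0=A^3$ and $s_1=\lfloor L_*/2\rfloor$. If $s_1<s_0$, return $\hat\zeta=\tilde\zeta$. For integers $s_0\le s\le s_1$, let $a_s$ be the largest root of $a^2+s^2/a^2=L_*$, and put
\[
f_s(x)=a_s^{-1}\,\E\,\psi_s\big(a_s(x+\mathrm iG)\big),\qquad f_{s_1+1}(x)=xe^{-x^2/2}.
\]
\item Put $\epsilon_s=se^{-s}/\sqrt L$, $\rho_{s_0}=A/\sqrt L$, $\rho_{s+1}=A\epsilon_s$ and $v_{s_0}=\tilde\zeta$.
\item For $s=s_0,\ldots,s_1+1$, let $v_{s+1}$ minimize $\sum_j\int_0^{\hat t_j(v)}f_s(x)\,dx$ over $\|v-v_s\|\le\rho_s$. Return $\hat\zeta=v_{s_1+2}$.
\end{enumerate}
\end{algo}

\begin{remk}
Step $s$ is accurate when few alternatives have $|u_j|$ below about $s/a_s$. The radii decrease geometrically, so later steps cannot undo this accuracy. This is a form of the adaptation principle of Lepski (1990). The function $k$ comes from the null proportion estimator of Jin (2008). The substitution $\sqrt{z^2-s^2}$ is classical in Chebyshev-type extremal problems (van der Maas, 1954). The last score is the Welsch score, also used by Harada (2026).
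\end{remk}

\subsection{Multiple Testing Framework}

For $t\in(0,1]$, let $T=\Phi^{-1}(1-t/2)$ and $\R_{\cdot}(t)=\{j:|t_{\cdot,j}|\ge T\}$, where the dot is $ora$ or $adj$. For any rejection set $\R$, define
\[
\FDP(\R)=\frac{|\R\cap\I_0|}{\max\{|\R|,1\}},\quad
\POW(\R)=\frac{|\R\cap\I_1|}{\max\{m_1,1\}},\quad
\DIS(\R)=\frac{|\R\,\triangle\,\R_{ora}(t)|}{m}.
\]
The discordance $\DIS$ is the fraction of decisions that differ from those of the oracle. The theorem of Du and Wu (2020) concerns the two terms of
\[
\mathrm{ERR}(\R)=|\FDP(\R)-\FDP(\R_{ora}(t))|+|\POW(\R)-\POW(\R_{ora}(t))|.
\]
For a level $\tau\in(0,1)$ and $\nu\in[0,1)$, the threshold of Storey et al.\ (2004) is
\[
t^*=\sup\big\{t\le1:\hat\pi_0mt\le\tau\max\{|\R_{adj}(t)|,1\}\big\},\qquad
\hat\pi_0=\frac{m-|\R_{adj}(\nu)|}{(1-\nu)m},
\]
with $\R_{adj}(0)=\emptyset$.

\section{Analytical Results}\label{sec:res}

\subsection{Model Assumptions}

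Fix constants $b\ge1$ and $\kappa\in(0,1)$, and consider the following conditions.
\begin{enumerate}[(C1)]
\item $\widetilde X$ has full column rank.
\item The vectors $(z_i',\varepsilon_i')$ are i.i.d.\ $N(0,\mathrm{diag}\{I_q,\Sigma_\varepsilon\})$.
\item $\max_j\|\gamma_j\|\le b$ and $\lambda_{min}(\Gamma\Gamma'/m)\ge1/b$.
\item $\|\Sigma_\varepsilon\|\le b$ and $\min_j\sigma_j^2\ge1/b$.
\item For every $h\in\mathbb R^q$ with $0<\|h\|\le2\rho$,
\[
\#\big\{j:|u_j-g_j'h|\le\kappa\min\{\|h\|,1\}\big\}\le m_0-\kappa m.
\]
\item $\min_{j\in\I_1}|u_j|/\rho\to\infty$.
\end{enumerate}

\begin{assu}\label{a1}
Conditions (C1)--(C5) hold, and $A$ exceeds a constant that depends only on $b$ and $\kappa$.
\end{assu}
\begin{assu}\label{a2}
Conditions (C1)--(C4) and (C6) hold.
\end{assu}

The conditions that Du and Wu (2020) impose on the AdaFAT imply Assumption \ref{a2}, because they give $\min_{\I_1}|u_j|\asymp\sqrt n$ while $\rho\le\log n$.

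Condition (C5) is an identifiability condition. Replacing $\zeta$ by $\zeta+h$ and $u_j$ by $u_j-g_j'h$ leaves $\vartheta$ unchanged, and (C5) says that each such rival explanation has fewer nulls. It is a local form, with a margin, of the plurality rule of Guo et al.\ (2018). It holds for arbitrary effects if $\#\{j\in\I_0:|g_j'h|>\kappa\}\ge m_1+\kappa m$ for all unit vectors $h$. The nulls may also be a minority. For instance, if $q=1$ and $g_j\equiv1$, it suffices that no interval of length $2\kappa$ contains more than $m_0-\kappa m$ of the non-zero $u_j$.

\subsection{Main Results}

We begin with a coordinatewise bound for the principal components. It remains useful when $m$ is too large for uniform consistency.

\begin{prop}\label{p1}
Assume (C1)--(C4). There are a $q\times q$ matrix $H$ with $H'H\to_pI_q$, a variable $\Omega=O_p(1)$, and variables $\xi_j\ge1$ with $\max_j\E e^{c\xi_j^2}\le C$ for some constants $c,C>0$, such that with probability tending to one
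\[
\hat q=q\quad\text{and}\quad\|\hat\gamma_j-H\gamma_j\|+|\hat\sigma_j-\sigma_j|\le\Omega\,\delta\,\xi_j\quad\text{for all }j\le m.
\]
All these quantities are jointly independent of $(\zeta,\eta)$.
\end{prop}

For $\mu\ge0$, put $\bar\mu=\min\{\mu,\sqrt{L_*/2}\}$ and
\[
r(\mu)=\frac{\bar\mu}{\sinh\big(\bar\mu\sqrt{L_*-\bar\mu^2}\big)}\,1_{\{\mu<2\sqrt L\}},\qquad
W(\mu)=\frac1m\sum_{j}|u_j|\,1_{\{|u_j|<\mu\}}.
\]
The first term is the cost of all signals above $\mu$, and the second is the cost of those below $\mu$. Our rate is
\begin{equation}\label{rate}
r_\alpha=\delta+\inf_{\mu\ge0}\{r(\mu)+W(\mu)\}.
\end{equation}
The choice $\mu=0$ shows that $r_\alpha\le\delta+L_*^{-1/2}\to0$ for every $\alpha$.

\begin{prop}\label{p2}
Under Assumption \ref{a1}, $\|H'\hat\zeta-\zeta\|=O_p(r_\alpha)$.
\end{prop}

\begin{them}\label{t1}
Fix $t\in(0,1]$ and let $\min\{m,n\}\to\infty$. The DeFAT has the following properties.
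\begin{enumerate}[(a)]
\item Under Assumption \ref{a1}, $\DIS(\R_{adj}(t))+\mathrm{ERR}(\R_{adj}(t))=O_p(r_\alpha)$.
\item Under Assumption \ref{a1} or \ref{a2}, $\DIS(\R_{adj}(t))+\mathrm{ERR}(\R_{adj}(t))\to_{L_1}0$.
\item Under Assumption \ref{a1} or \ref{a2}, if $\#\{j:|u_j|\ge c_0\}\ge c_0m$ for a constant $c_0>0$, then $\FDP(\R_{adj}(t^*))\le\tau+o_p(1)$. In particular the FDR is at most $\tau+o(1)$.
\end{enumerate}
\end{them}

We now turn to lower bounds. Fix $b\ge2$ and $\kappa\le1/3$. Let $\mathcal P(\mu)$ be the class of models with $q=1$ that satisfy (C1)--(C5) and have $|u_j|\ge\mu$ on $\I_1$. Put
\[
\underline r(\mu)=\frac{\mu}{\sinh\big(\mu\sqrt{\log m+\log\log m+\mu^2}\big)}.
\]

\begin{them}\label{t2}
Fix $t\in(0,1)$, and let $\widehat\R$ be any rejection set computed from the data.
\begin{enumerate}[(a)]
\item There is $c>0$, depending only on $t$, such that for every sequence $\mu\ge0$,
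\[
\liminf\ \sup_{\mathcal P(\mu)}P\big(\DIS(\widehat\R)\ge c\{\delta+\underline r(\mu)\}\big)\ge1/3.
\]
\item If $\mu$ is bounded, there is $c>0$, depending only on $t$ and the bound, such that
\[
\liminf\ \sup_{\mathcal P(\mu)}P\big(\mathrm{ERR}(\widehat\R)\ge c\,\underline r(\mu)\big)\ge1/3.
\]
\item For each fixed $\mu>0$, there is a sequence of models satisfying (C1)--(C4), with $|u_j|=\mu$ on $\I_1$, along which $\FDP(\widehat\R)-\FDP(\R_{ora}(t))$ does not tend to zero in probability.
\end{enumerate}
\end{them}

Part (c) shows that a bounded gap cannot suffice once (C5) is dropped. Parts (a) and (b) give the following conclusion. We call a rate minimax if some procedure has loss $O_p$ of that rate, uniformly over the class, and no procedure has loss uniformly $o_p$ of it.

\begin{coro}\label{cor}
Suppose that $\mu$ is bounded away from zero or that $\log m\le\sqrt n/\log^4n$. The minimax rate of $\DIS$ over $\mathcal P(\mu)$ is
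\[
\begin{cases}
n^{-1/2}+\mu/\sinh(\mu\sqrt{\log m}),&\text{if }\ 0\le\mu=O((\log m)^{1/6}),\\
n^{-1/2}+m^{-1/2},&\text{if }\ \mu\ge2\sqrt{\log m},
\end{cases}
\]
and the DeFAT attains it. If $1\le\mu=o(\sqrt{\log m})$, the upper and lower bounds both have the form $n^{-1/2}+\exp\{-(1+o(1))\mu\sqrt{\log m}\}$. If $\mu$ is bounded and $n^{-1/2}=O(\underline r(\mu))$, the first rate is also minimax for $\mathrm{ERR}$.
\end{coro}

\section{Conclusion}\label{sec:con}

The oracle can be approached under dense alternatives that overlap the nulls, and the best speed is governed by $\mu\sqrt{\log m}$. Three questions remain. For $(\log m)^{1/6}\ll\mu<2\sqrt{\log m}$, our two bounds need not agree up to constants. We do not claim that the term $W(\mu)$ in (\ref{rate}) is optimal. Finally, the constants in the DeFAT were chosen for the proofs and we report no simulations, so its tuning in finite samples is open.

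\appendix
\numberwithin{equation}{section}

\section{Proof of Proposition \ref{p1}}

We use a rotation, as in Wang et al.\ (2017). Let $O$ be an $n\times N$ matrix with $O'O=I_N$ and $OO'=Q(\widetilde X)$. Then $Y_0:=O'Y=Z_0\Gamma+E_0$, where $(Z_0,E_0)=O'(Z,E)$ has $N$ independent rows with the law in (C2). Since $O'\mathbf e=0$ and $\|\mathbf e\|=1$, the objects $(Z_0,E_0)$, $\zeta\sim N(0,I_q)$ and $\eta\sim N(0,\Sigma_\varepsilon)$ are independent. Everything below is a function of $(Z_0,E_0)$.

A standard Gaussian $N\times m$ matrix has expected norm at most $\sqrt N+\sqrt m$, so $\|E_0\|=O_p(\delta\sqrt{mN})$. Also $Z_0'Z_0/N\to_pI_q$, so the $q$th singular value of $Z_0\Gamma$ exceeds $\sqrt{mN/(2b)}$ with probability tending to one. Weyl's inequality gives $P(\hat q=q)\to1$.

Let $\mathsf P$ and $\widehat{\mathsf P}$ project onto the columns of $Z_0$ and of $\widehat Z_0=O'\widehat Z$. On $\{\hat q=q\}$,
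\[
\|(I-\widehat{\mathsf P})Z_0\Gamma\|\le\|(I-\widehat{\mathsf P})Y_0\|+\|E_0\|\le2\|E_0\|.
\]
The projections have equal rank, so $\|\widehat{\mathsf P}-\mathsf P\|=\|(I-\widehat{\mathsf P})\mathsf P\|=O_p(\delta)$. With $H=\widehat Z_0'Z_0/N$ we get $H'H=Z_0'\widehat{\mathsf P}Z_0/N\to_pI_q$.

Write the $j$th column of $E_0$ as $\sigma_jU_j$, and put
\[
\xi_j=1+\|\mathsf PU_j\|+\big|\|U_j\|-\sqrt N\big|.
\]
The moment bound holds because $\|\mathsf PU_j\|^2\sim\chi^2_q$ and $\|U_j\|-\sqrt N$ is sub-Gaussian with an absolute constant. Once $\delta\le b^{-1/2}$, the truncation of $\hat\sigma_j$ can only reduce its error. Therefore
\begin{align*}
\sqrt N\|\hat\gamma_j-H\gamma_j\|&=\sigma_j\|\widehat{\mathsf P}U_j\|,\\
\sqrt N|\hat\sigma_j-\sigma_j|&\le\sigma_j\xi_j+\sigma_j\|\widehat{\mathsf P}U_j\|+\|\widehat{\mathsf P}-\mathsf P\|\,\|Z_0\|\,\|\gamma_j\|.
\end{align*}
The bound $\|\widehat{\mathsf P}U_j\|\le\xi_j+\|\widehat{\mathsf P}-\mathsf P\|(\sqrt N+\xi_j)$ completes the proof.\qed

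\section{Proof of Proposition \ref{p2}}

\subsection*{The score}

\begin{lemm}\label{l1}
Let $s\ge2$. With an absolute constant $C$, for all complex $z$,
\begin{equation}\label{growth}
|\psi_s(z)|\le\min\{|z|,Cs\}\exp\big(\sqrt{(\im z)^2+s^2}-s\big).
\end{equation}
Let $\beta$ be real or purely imaginary, and put $\bar\psi(x)=\E\psi_s(x+\beta G)$ for real $x$. Then $\bar\psi$ is real and odd, and $|\bar\psi(x)|\le Cs\,e^{(\im\beta)^2/2}$. If $s|\beta|\le1$, then
\begin{enumerate}[(i)]
\item $|\bar\psi(x)|\le Cse^{-s}$ for $|x|\ge s$;
\item $|\bar\psi(x)-x|\le C|x|(1+x^2)/s$ for $x^2\le s$;
\item $|\bar\psi(x)|\le C(1+|x|)$ for all $x$.
\end{enumerate}
\end{lemm}

\begin{proof}
Let $w^2=z^2-s^2$. The function $v\mapsto(\im\sqrt v)^2=(|v|-\operatorname{Re}v)/2$ is subadditive and at most $|v|$. Hence $|\im w|\le\sqrt{(\im z)^2+s^2}=:s+d$. For $0\le y\le1$ this gives $|\cos(yw)|\le e^d\cosh(sy)$, so $|\psi_s(z)|\le|z|e^d$. Evaluating the integrals in (\ref{psi}),
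\[
\psi_s(z)=\frac{s\sinh s\cos w+w\cosh s\sin w}{D_sz},\qquad D_s\ge\frac{\sinh s\cosh s}{2s}.
\]
If $|z|\ge s/2$, then $s+|w|\le5|z|$, and so
\begin{equation}\label{far}
|\psi_s(z)|\le Cse^{-s}e^{|\im w|}.
\end{equation}
These two bounds prove (\ref{growth}). Since $d\le|\im z|$, taking expectations in (\ref{growth}) proves the general bound on $\bar\psi$ and (iii). The symmetry of $G$ makes $\bar\psi$ real and odd.

For (i), let $x\ge s$, $w_0=\sqrt{x^2-s^2}$ and $z=x+h$ with $h$ complex. Then $w^2=(w_0+h)^2+2(x-w_0)h$ and $0\le x-w_0\le s$. By subadditivity, $|\im w|\le\sqrt{|h|^2+2s|h|}\le1+s|h|$. Use (\ref{far}) if $|h|\le s/2$ and (\ref{growth}) otherwise. In both cases $|\psi_s(x+h)|\le Cse^{-s}e^{3s|h|}$. Now put $h=\beta G$ and take expectations.

For (ii), (\ref{growth}) gives $|\psi_s(z)|\le|z|e^{|z|^2/(2s)}$. Cauchy's estimate on circles of radius $\sqrt s$ gives $|\psi_s'(z)|\le Ce^{|z|^2/s}$. The even function $\psi_s'-1$ has a double zero at the origin, so the Schwarz lemma yields $|\psi_s'(z)-1|\le C(|z|^2/s)e^{|z|^2/s}$. For $z=x+\beta G$ we have $|z|^2/s\le2x^2/s+2G^2/s^3$. Thus $|\bar\psi'(x)-1|\le C(1+x^2)/s$ for $x^2\le s$, and integration gives (ii).
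\end{proof}

\subsection*{Conditioning and fluctuations}

Let $\mathcal F=\sigma(Z_0,E_0,\zeta)$, which is independent of $\eta$. Put $\zeta^*=(H')^{-1}\zeta$, $\varsigma_j=\sigma_j/\hat\sigma_j$, $\hat g_j=\hat\gamma_j/\hat\sigma_j$ and $e_j=-(\hat\gamma_j-H\gamma_j)'\zeta^*/\hat\sigma_j$. Then $\hat t_j(v)=x_j(v)+\varsigma_j\eta_j^*$, where the $\mathcal F$-measurable part is
\begin{align}
x_j(v)&=\varsigma_j\big\{u_j-g_j'(H'v-\zeta)-(\hat\gamma_j-H\gamma_j)'v/\sigma_j\big\}\label{x1}\\
&=\varsigma_ju_j+e_j+\hat g_j'(\zeta^*-v).\label{x2}
\end{align}
Call $j$ \emph{good} if $\xi_j\le\ell$, and \emph{bad} otherwise. For a constant $M$, let $\mathcal E\in\mathcal F$ be the event that the conclusion of Proposition \ref{p1} holds, the singular values of $H$ lie in $[2/3,3/2]$, and
\begin{equation}\label{event}
\Omega+\|\zeta^*\|+\frac1m\sum_j\xi_j\le M,\qquad\frac1m\sum_{j\text{ bad}}e^{(4q+4)\xi_j}\le\delta.
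\end{equation}
The last average has expectation $O(e^{-c\ell^2/2})=o(\delta)$. Hence $\liminf P(\mathcal E)\to1$ as $M\to\infty$, and it suffices to work on $\mathcal E$ with $\min\{m,n\}$ large. From now on, $C$ is free of $A$ and $M$, while $C'$ may depend on them.

The definition of $L$ gives $L\to\infty$ and $L\delta\ell^3\to0$. So, uniformly over good $j$,
\begin{equation}\label{good}
|\varsigma_j^2-1|+|e_j|+\|\hat g_j-Hg_j\|\le C'\delta\xi_j=o\Big(\frac1{L\ell^2}\Big),\qquad\|\hat g_j\|\le b_1:=2b^{3/2}.
\end{equation}
For bad $j$, use $1/\hat\sigma_j\le e^\ell\le e^{\xi_j}$ and $(1-\varsigma_j^2)_+\le2|\hat\sigma_j/\sigma_j-1|$ to get
\begin{equation}\label{bad}
1+\|\hat g_j\|\le e^{2\xi_j},\qquad L(1-\varsigma_j^2)_+\le\xi_j.
\end{equation}

We also need the standard inequality
\begin{equation}\label{var}
\mathrm{var}\Big(\sum_jh_j(\eta_j^*)\Big)\le b^2\sum_j\E h_j(G)^2.
\end{equation}
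To see it, expand $h_j$ in orthonormal Hermite polynomials with coefficients $c_{jk}$. If $R$ is the correlation matrix of $\eta$, the variance is $\sum_{k\ge1}c_{\cdot k}'R^{\circ k}c_{\cdot k}$, where $\circ$ is the entrywise product. The Schur product theorem gives $(\|R\|I-R)\circ R^{\circ(k-1)}\succeq0$, so $\|R^{\circ k}\|\le\|R\|\le b^2$.

\begin{lemm}\label{l2}
Let $f$ be smooth with $\|f^{(i)}\|_\infty\le V\theta^i$ for $0\le i\le q$. Let the weights $\omega_j$ be $\mathcal F$-measurable with $|\omega_j|\le1+\|\hat g_j\|$, and put
\[
\Xi(v)=\frac1m\sum_j\omega_j\big\{f(\hat t_j(v))-\E[f(\hat t_j(v))\mid\mathcal F]\big\}.
\]
On $\mathcal E$, the supremum over any $\mathcal F$-measurable ball of radius $r$ satisfies
\[
\E[\sup\Xi^2\mid\mathcal F]\le C(1+r\theta)^qV^2/m.
\]
\end{lemm}

\begin{proof}
Cover the ball by $C(1+r\theta)^q$ cubes of side $1/\theta$. On each cube, the fundamental theorem of calculus, applied in each coordinate, bounds $\sup|\Xi|$ by the sum over $\iota\in\{0,1\}^q$ of the averages of $\theta^{-|\iota|}|\partial^\iota\Xi|$. By (\ref{var}), the conditional second moment of $\theta^{-|\iota|}\partial^\iota\Xi(v)$ is at most $b^2V^2m^{-2}\sum_j(1+\|\hat g_j\|)^{2q+2}$. This is at most $CV^2/m$ by (\ref{event})--(\ref{bad}).
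\end{proof}

\subsection*{The pilot}

Let $K(x)=\int_{-1}^1(1-|y|)\cos(yx)\,dy=2(1-\cos x)/x^2$. Then $K(0)=1$, $0\le K(x)\le\min\{1,4/x^2\}$, and $K'(x)$ and $xK'(x)$ are bounded. We have
\[
\E[k(\hat t_j(v))\mid\mathcal F]=\int_{-1}^1(1-|y|)e^{a_0^2y^2(1-\varsigma_j^2)/2}\cos(a_0yx_j(v))\,dy.
\]
For bad $j$ this is at most $e^{\xi_j}$ in absolute value. For good $j$ it equals $K(a_0\{u_j-g_j'(H'v-\zeta)\})+o(1)$ uniformly over $\|v\|\le\rho$, by (\ref{x1}), (\ref{good}) and $\sqrt L\delta\ell\rho\to0$.

Lemma \ref{l2} applies to $k$ with $V=m^{1/8}$, $\theta=a_0$ and $r=\rho\le\log m$. So the fluctuations of the average are uniformly $o_p(1)$. Put $\tilde h=H'\tilde\zeta-\zeta$, and note that $\|\tilde h\|\le2\rho$. Comparing $\tilde\zeta$ with the feasible point $\zeta^*$ gives
\begin{equation}\label{pilot}
\frac1m\sum_jK\big(a_0(u_j-g_j'\tilde h)\big)\ge\frac{m_0}m-o_p(1).
\end{equation}
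So far only (C1)--(C4) have been used. Under (C5), if $\tilde h\ne0$, the left side is at most $m_0/m-\kappa+4(a_0\kappa\min\{\|\tilde h\|,1\})^{-2}$. Therefore, outside an event of vanishing probability,
\begin{equation}\label{start}
\|v_{s_0}-\zeta^*\|\le12\kappa^{-3/2}/\sqrt L\le\rho_{s_0},
\end{equation}
provided that $A\ge12\kappa^{-3/2}$.

For unit vectors $h$, (C5) shows that at least $\kappa m$ nulls have $|g_j'h|>\kappa$. At most $\delta m$ indices are bad. Together with (\ref{good}), this gives
\begin{equation}\label{gram}
\frac1m\sum_{j\in\I_0,\ j\text{ good}}(\hat g_j'h)^2\ge\frac{\kappa^3}3\|h\|^2\qquad\text{for all }h.
\end{equation}

\subsection*{One step}

Let $s_0\le s\le s_1$ and $a=a_s$, so that $\sqrt L/2\le a\le\sqrt L$. The definition of $a_s$ gives
\[
\sqrt{a^2y^2+s^2}-\frac{y^2}2=\frac{L_*}2-\frac12\Big(\sqrt{y^2+s^2/a^2}-a\Big)^2.
\]
Integrating separately over $|y|\le a$ and $|y|>a$, we obtain
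\[
\E\exp\sqrt{a^2G^2+s^2}\le Cae^{L_*/2}\le C\sqrt m/L.
\]
By (\ref{growth}), $|f_s|\le C\epsilon_s\sqrt m/L$ on the strip $|\im z|\le1/\sqrt L$. By Cauchy's estimates, Lemma \ref{l2} applies with $V=C\epsilon_s\sqrt m/L$ and $\theta=\sqrt L$. Write $\bar f_j(x)=\E_Gf_s(x+\varsigma_jG)$. Chebyshev's inequality and a union bound show that, outside an event of probability $C'/L$,
\begin{equation}\label{noise}
\sup_{\|v-\zeta^*\|\le2A/\sqrt L}\Big\|\frac1m\sum_j\hat g_j\big\{f_s(\hat t_j(v))-\bar f_j(x_j(v))\big\}\Big\|\le\epsilon_s\quad\text{for all }s_0\le s\le s_1.
\end{equation}
Let $\beta_j^2=a^2(\varsigma_j^2-1)$. The variables $a(\varsigma_jG+\mathrm iG')$ and $\beta_jG$ have the same moments. Since $\psi_s$ has exponential type, its Taylor series can be integrated term by term. Hence
\[
\bar f_j(x)=a^{-1}\E_G\psi_s(ax+\beta_jG).
\]

Fix a deterministic sequence $\mu\ge0$, and put $A_1=2Ab_1+2$. Suppose that
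\begin{equation}\label{hyp}
\|v_s-\zeta^*\|\le\rho_s,\qquad a\mu\ge s+A_1,\qquad s\le2\ell.
\end{equation}
Let $\Delta=\zeta^*-v_{s+1}$ and $x_j=x_j(v_{s+1})$. Then $\|\Delta\|\le2\rho_s\le2A/\sqrt L$. The segment from $v_{s+1}$ to $\zeta^*$ is feasible in step $s$, so the objective has a non-negative derivative at $v_{s+1}$ in the direction $\Delta$. With (\ref{noise}), this gives
\begin{equation}\label{foc}
\frac1m\sum_j(\hat g_j'\Delta)\bar f_j(x_j)\le\epsilon_s\|\Delta\|.
\end{equation}
For good $j$, (\ref{x2}) and (\ref{good}) give $s|\beta_j|\le1$ and $a|x_j-\varsigma_ju_j|\le2Ab_1+o(1)$. We split the sum in (\ref{foc}) into four groups.
\begin{enumerate}[1.]
\item \emph{Good $j$ with $|u_j|\ge\mu$.} Here $a|x_j|\ge\varsigma_j(s+A_1)-2Ab_1-o(1)\ge s$. Lemma \ref{l1}(i) gives $|\bar f_j(x_j)|\le C\epsilon_s$.
\item \emph{Good $j$ with $|u_j|\le1/a$.} This group contains the good nulls. Here $a|x_j|\le A_1$. Since $s\ge A^3$, Lemma \ref{l1}(ii) shows for large $A$ that $\bar f_j(x_j)$ is $x_j$ times a number in $[1/2,3/2]$. Hence
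\[
(\hat g_j'\Delta)\bar f_j(x_j)\ge\tfrac12(\hat g_j'\Delta)^2-C\|\Delta\|(|u_j|+|e_j|).
\]
\item \emph{Good $j$ with $1/a<|u_j|<\mu$.} Lemma \ref{l1}(iii) gives $|\bar f_j(x_j)|\le C(1/a+|x_j|)\le C'|u_j|$.
\item \emph{Bad $j$.} The general bound in Lemma \ref{l1}, (\ref{bad}) and $s\le2\xi_j$ give $\|\hat g_j\|\,|\bar f_j(x_j)|\le e^{4\xi_j}$.
\end{enumerate}
Insert these bounds into (\ref{foc}), and use (\ref{event}), (\ref{good}) and (\ref{gram}). We conclude that (\ref{hyp}) implies
\begin{equation}\label{step}
\|v_{s+1}-\zeta^*\|\le C_1\epsilon_s+C_2\{\delta+W(\mu)\}.
\end{equation}
Here $C_1$ depends only on $b$ and $\kappa$, and $C_2\ge C_1$ may also depend on $A$ and $M$. We require $A\ge2C_1$.

\subsection*{The iteration}

Call $s\in\{s_0,\ldots,s_1\}$ admissible if
\[
a_s\mu\ge s+A_1\qquad\text{and}\qquad C_2\{\delta+W(\mu)\}\le C_1\epsilon_s.
\]
The second condition implies $\delta\le\epsilon_s\le e^{-s/2}$, hence $s\le2\ell$. Let $s^\dagger$ be the first index that is not admissible, with $s^\dagger=s_1+1$ if all are admissible. Induction from (\ref{start}), using (\ref{step}), gives $\|v_{s^\dagger}-\zeta^*\|\le\rho_{s^\dagger}$. Whatever the later steps do,
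\[
\|\hat\zeta-\zeta^*\|\le\rho_{s^\dagger}+\sum_{s\ge s^\dagger}\rho_s\le C'\epsilon_{s^\dagger}.
\]
If $s^\dagger\le s_1$ and the second condition fails there, this is at most $C'\{\delta+W(\mu)\}$. Assume from now on that this is not the case.

Suppose that $\mu<2\sqrt L$. Put $\bar a=\sqrt{L_*-\bar\mu^2}$ and $\bar s=\bar a\bar\mu\le L_*/2$. The largest root of $a^2+s^2/a^2=L_*$ decreases in $s$ and equals $\bar a$ at $s=\bar s$. So $a_s\mu\ge\bar s$ for $s\le\bar s$, and therefore $s^\dagger>\bar s-A_1$. The function $(1+s)e^{-s}$ is decreasing on $[0,\infty)$ and is at most $s/\sinh s$. Thus
\[
\epsilon_{s^\dagger}\le e^{A_1}(1+\bar s)e^{-\bar s}/\sqrt L\le e^{A_1}r(\mu).
\]

Suppose that $\mu\ge2\sqrt L$. Then $a_s\mu\ge L\ge s+A_1$ for all $s\le s_1$, so $s^\dagger=s_1+1$ and $\zeta^*$ is feasible in the last step. For the last score,
\[
\bar f_j(x)=(1+\varsigma_j^2)^{-3/2}\,x\exp\{-x^2/(2+2\varsigma_j^2)\}.
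\]
Lemma \ref{l2}, with $V=C$ and $\theta=1$, gives (\ref{foc}) with $O_p(m^{-1/2})$ in place of $\epsilon_s$. Use the same four groups with $a=\sqrt L$. In group 1, $|x_j|\ge1.9\sqrt L$ and $|\bar f_j(x_j)|\le|x_j|e^{-x_j^2/5}\le Ce^{-L/2}\le C\delta$. In group 2, $\bar f_j(x_j)$ is $x_j$ times a number in $[1/4,1]$. In group 3, $|\bar f_j(x_j)|\le|x_j|\le C'|u_j|$. In group 4, $|\bar f_j|\le1$. As before, $\|\hat\zeta-\zeta^*\|=O_p(\delta+W(\mu))$.

In all cases $\|\hat\zeta-\zeta^*\|=O_p(\delta+r(\mu)+W(\mu))$. Choosing $\mu$ to attain the infimum in (\ref{rate}) to within $\delta$ finishes the proof.\qed

\section{Proof of Theorem \ref{t1}}

Let $\mathcal D=\R_{adj}(t)\,\triangle\,\R_{ora}(t)$. The oracle rejects each hypothesis with probability at least $t$. By (\ref{var}), $|\R_{ora}(t)|\ge tm/2$ with probability tending to one. On this event,
\begin{equation}\label{err}
\mathrm{ERR}(\R_{adj}(t))\le\frac{2|\mathcal D|}{|\R_{ora}(t)|}+\frac{|\mathcal D\cap\I_1|}{\max\{m_1,1\}}
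\le\frac{4|\mathcal D|}{tm}+\frac{|\mathcal D\cap\I_1|}{\max\{m_1,1\}}.
\end{equation}
By (\ref{x1}), $t_{adj,j}=\varsigma_j(t_{ora,j}-d_j)$ with $d_j=g_j'(H'\hat\zeta-\zeta)+(\hat\gamma_j-H\gamma_j)'\hat\zeta/\sigma_j$. Hence
\begin{equation}\label{disc}
j\in\mathcal D\quad\text{implies}\quad\big||t_{ora,j}|-T\big|\le|d_j|+T|\hat\sigma_j/\sigma_j-1|.
\end{equation}

(a) By Propositions \ref{p1} and \ref{p2}, the right side of (\ref{disc}) is at most $\Omega'r_\alpha\xi_j$ for all $j$, with a single $\Omega'=O_p(1)$. The variable $t_{ora,j}$ has density below $1/2$ and is independent of $\xi_j$. So for any deterministic index set $\I$ and any constant $M$,
\[
\E\big[|\mathcal D\cap\I|\,1_{\{\Omega'\le M\}}\big]\le\sum_{j\in\I}P\big(\big||t_{ora,j}|-T\big|\le Mr_\alpha\xi_j\big)\le CMr_\alpha|\I|.
\]
Apply this to $\I_0$ and $\I_1$, and use Markov's inequality and (\ref{err}).

(b) The losses are bounded, so convergence in probability suffices. Under Assumption \ref{a1} it follows from (a). Under Assumption \ref{a2}, work on $\mathcal E$. Since $\|\tilde h\|\le2\rho$, the alternatives contribute $o(1)$ to (\ref{pilot}). Thus
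\[
\frac1m\sum_{j\in\I_0}\{1-K(a_0g_j'\tilde h)\}=o_p(1),
\]
and all but $o_p(m)$ nulls have $|g_j'\tilde h|\le3/a_0$. Also $\|\hat\zeta-\tilde\zeta\|\le\sum_s\rho_s\to0$. So for good $j$ the right side of (\ref{disc}) is at most $|g_j'\tilde h|+o(1)$.

Apart from $o_p(m)$ exceptions, a good null can therefore lie in $\mathcal D$ only if $||\eta_j^*|-T|\le o(1)$. A good alternative can lie in $\mathcal D$ only if $|u_j+\eta_j^*|\le T+C\rho$. Each of these events, and the event that $j$ is bad, has probability $o(1)$ uniformly in $j$. Hence $|\mathcal D|=o_p(m)$ and $|\mathcal D\cap\I_1|=o_p(\max\{m_1,1\})$, and (\ref{err}) applies.

(c) Let $V(t)=|\R_{adj}(t)\cap\I_0|$. By (b) and (\ref{var}), $V(t)=m_0t+o_p(m)$ for each $t$, and monotonicity makes this uniform in $t$. It follows that $m_0/m-o_p(1)\le\hat\pi_0\le1/(1-\nu)$. Since $P(|G+c_0|\ge T)/t\to\infty$ as $t\to0$, there is a fixed $t_0>0$ with $\E|\R_{ora}(t_0)|\ge2mt_0/\{(1-\nu)\tau\}$. By (b) and (\ref{var}), with probability tending to one $t^*\ge t_0$ and $|\R_{adj}(t^*)|\ge t_0m$. On this event,
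\[
V(t^*)\le\hat\pi_0mt^*+o_p(m)\le\tau|\R_{adj}(t^*)|+o_p(m).
\]
Dividing by $|\R_{adj}(t^*)|$ proves the claim.\qed

\section{Proofs of Theorem \ref{t2} and Corollary \ref{cor}}

Take $q=1$, $\gamma_j\equiv1$ and, unless stated otherwise, $\Sigma_\varepsilon=I$. Choose $B=-(X'X)^{-1}X'\mathbf 1_n\alpha'$. Then $Y=\mathbf e\vartheta'+(I-\mathbf e\mathbf e')(Z\Gamma+E)$. The second term is independent of $(\zeta,\eta)$ and does not involve $\alpha$.

\subsection*{A reduction}

Let $\epsilon\to0$ with $m\epsilon\to\infty$. Let $\Pi_\pm$ be probability measures with mass at least $3/4$ at $\pm\epsilon$, and with the remaining mass at distance at least $\mu$ from that point. Under $P_\pm$, draw $\theta_j$ independently from $\Pi_\pm$ and set $u_j=\theta_j\mp\epsilon$. With probability tending to one, $m_0\ge0.7m$. No null is counted in (C5), so the model then belongs to $\mathcal P(\mu)$.

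Put $x_j=\theta_j+\eta_j$ and $\zeta^\circ=\zeta\mp\epsilon$. Under both laws, $\vartheta_j=x_j+\zeta^\circ$. The $x_j$ are i.i.d.\ with density $p_\pm=\phi*\Pi_\pm$ and are independent of $\zeta^\circ\sim N(\mp\epsilon,1)$. The oracle rejects $\R_\pm=\{j:|x_j\mp\epsilon|\ge T\}$. Suppose that
\begin{equation}\label{tv}
\mathrm{TV}(p_+^{\otimes m},p_-^{\otimes m})\le1/4.
\end{equation}
Then the two laws of $(x,\zeta^\circ)$ are within $1/4+o(1)$ in total variation.

Every $j$ with $|x_j-T|<\epsilon$ lies in $\R_+\triangle\R_-$, and $p_\pm$ is bounded below near $T$. So $|\R_+\triangle\R_-|\ge2cm\epsilon$ with probability tending to one. In that case one of the events $F_\pm=\{|\widehat\R\triangle\R_\pm|\ge cm\epsilon\}$ occurs. Therefore $P_+(F_+)+P_-(F_-)\ge3/4-o(1)$, and
\begin{equation}\label{lb}
\liminf\ \sup_{\mathcal P(\mu)}P\big(\DIS(\widehat\R)\ge c\epsilon\big)\ge3/8.
\end{equation}

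\subsection*{Two priors with a gap}

Like Cai and Jin (2010) and Kotekal and Gao (2024), we match characteristic functions on an interval. The additional task is to leave a gap in the supports at the least possible cost. Put
\[
a^2=\log m+\log\log m+\mu^2,\qquad\lambda=\mu+\frac1a,\qquad\epsilon=\frac{\lambda}{8\cosh(a\lambda)}.
\]
Since $s/\sinh s\le(1+2s)e^{-s}$ and $s\le\cosh s$, we have $c\,\underline r(\mu)\le\epsilon\le1/(8a)$. Define $x(w)=\sqrt{w^2+\lambda^2+\epsilon^2}$ and
\[
J(w)=\frac1\pi\int_0^a\cosh(\lambda y)\cos(wy)\,dy
=\frac{\lambda\sinh(a\lambda)\cos(aw)+w\cosh(a\lambda)\sin(aw)}{\pi(w^2+\lambda^2)}.
\]
For real $w$, $|J(w)|\le\cosh(a\lambda)/(\pi\sqrt{w^2+\lambda^2})$. Let $\mathsf d_x$ be the unit mass at $x$, and consider the odd signed measure
\[
\Lambda=\epsilon\int_{\mathbb R}\frac{J(w)}{x(w)}\big(\mathsf d_{x(w)}-\mathsf d_{-x(w)}\big)\,dw.
\]
It is supported on $\{|x|\ge\lambda\}$, and $|\Lambda|(\mathbb R)\le2\epsilon\cosh(a\lambda)/\lambda=1/4$.

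For real $|\omega|\le a$, the function $g(w)=\sin(\omega x(w))/x(w)$ is even, entire, of exponential type at most $a$, and square integrable on $\mathbb R$. By the Paley--Wiener theorem, $g(w)=\int_0^a\tilde g(y)\cos(wy)\,dy$ for some $\tilde g\in L^2(0,a)$. Parseval's identity gives
\[
\int_{\mathbb R}g(w)J(w)\,dw=\int_0^a\tilde g(y)\cosh(\lambda y)\,dy=g(\mathrm i\lambda)=\frac{\sin(\omega\epsilon)}\epsilon.
\]
Thus $\Lambda$ and $\mathsf d_\epsilon-\mathsf d_{-\epsilon}$ have the same Fourier transform on $[-a,a]$.

The positive and negative parts $\Lambda^+$ and $\Lambda^-$ are mirror images, each of mass at most $1/8$. Set
\[
\Pi_+=\tfrac34(\mathsf d_\epsilon+\Lambda^-)+\Pi_0,\qquad\Pi_-=\tfrac34(\mathsf d_{-\epsilon}+\Lambda^+)+\Pi_0.
\]
The common part $\Pi_0$ carries the remaining mass, which is at least $5/32$. Half of it is an atom at $\lambda+1$. The other half has density proportional to $(1+x^2)^{-1}$ on $\{|x|\ge\lambda\}$. Since $\lambda-\epsilon>\mu$, these priors have the required gap.

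It remains to check (\ref{tv}). For $|x|\ge\lambda$, the continuous part of $\Pi_0$ gives $p_\pm(x)\ge c/(1+x^2)$. For $|x|\le\lambda$, we have $p_\pm(x)\ge\frac34\phi(\lambda+\epsilon)$ and $(\lambda+\epsilon)^2\le\mu^2+8$. Hence
\[
p_\pm(x)\ge ce^{-\mu^2/2}/(1+x^2)\qquad\text{for all }x.
\]
Let $\varphi$ be the Fourier transform of $\Pi_+-\Pi_-$. It is bounded by $2$ and vanishes on $[-a,a]$. The measure $x\,(\Pi_+-\Pi_-)(dx)$ has total variation at most $4(1+\lambda)$ on $|x|\le2(1+\lambda)$. Outside this interval it has a density bounded by $C\lambda/|x|$, by the bound on $J$ and because $|w|\ge x(w)/2$ there. So the weak derivative $\varphi'$ is the sum of a bounded function and a square integrable function, each of norm at most $C(1+\lambda)$. It also vanishes on $(-a,a)$. By Plancherel's theorem,
\[
\int(1+x^2)(p_+-p_-)^2dx\le C\int_{|\omega|\ge a}\big\{(1+\omega^2)|\varphi|^2+|\varphi'|^2\big\}e^{-\omega^2}d\omega\le C(1+\lambda)^2ae^{-a^2}.
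\]
It follows that, uniformly in $\mu$,
\[
m\,\chi^2(p_+\|p_-)\le C(2+\mu)^2e^{-\mu^2/2}\,a/\log m\to0.
\]
The $\chi^2$ divergence of the product laws is $\{1+\chi^2(p_+\|p_-)\}^m-1\to0$, which proves (\ref{tv}).

\subsection*{Proof of Theorem \ref{t2}}

(a) Passing to subsequences, it suffices to treat whichever of $\underline r(\mu)$, $m^{-1/2}$ and $n^{-1/2}$ is largest. In the first case $m\epsilon\to\infty$ for the priors above, and (\ref{lb}) applies. In the second case take $\Pi_\pm=\mathsf d_{\pm\epsilon}$ with $\epsilon=1/(4\sqrt m)$. The distance in (\ref{tv}) is then $2\Phi(1/4)-1<1/4$, and (\ref{lb}) applies again.

In the third case $n\le m$. Take $\alpha=0$ and a diagonal $\Sigma_\varepsilon$ with $\sigma_j=1\pm n^{-1/2}$, where the signs are independent and fair. These models lie in $\mathcal P(\mu)$ for large $n$. Reveal $Z$, so that the columns $E_j$ are observed. Call $j$ ambiguous if
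\[
\big||\eta_j|-T\big|<Tn^{-1/2}\quad\text{and}\quad\big|\|E_j\|^2-n\big|\le10\sqrt n.
\]
Given $\sigma_j$, the variable $\|E_j\|^2-\eta_j^2\sim\sigma_j^2\chi^2_{n-1}$ is independent of $\eta_j$. So the indices are ambiguous independently, each with probability at least $cn^{-1/2}$.

For ambiguous $j$, the oracle rejects exactly when the sign is negative. The log-likelihood ratio of the two signs is $2n^{-1/2}(\|E_j\|^2-n)+O(n^{-1/2})$, which is bounded. Given the data, the signs are independent. Hence any procedure disagrees with the oracle at the ambiguous indices independently, each time with probability at least a positive constant. Since $m/\sqrt n\to\infty$, we get $\DIS(\widehat\R)\ge cn^{-1/2}$ with probability tending to one.

(b) Use the priors with a gap. As $\mu$ is bounded, $m\epsilon\to\infty$. The measure $\Pi_++\Pi_-$ is symmetric apart from its atom at $\lambda+1$, and $\|p_+-p_-\|_\infty\le\int_{|\omega|\ge a}e^{-\omega^2/2}d\omega\to0$. Thus, for $|x-T|\le\epsilon$,
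\[
p_\pm(x)-p_\pm(-x)\ge\tfrac5{64}\{\phi(x-\lambda-1)-\phi(x+\lambda+1)\}-o(1)\ge c.
\]
Almost surely,
\[
|\R_-|-|\R_+|=\#\{j:|x_j-T|<\epsilon\}-\#\{j:|x_j+T|<\epsilon\}.
\]
This difference has mean at least $2cm\epsilon$ and variance $O(m\epsilon)$. As in the reduction, under one of the two laws $\big||\widehat\R|-|\R_{ora}(t)|\big|\ge cm\epsilon/2$ with probability at least $3/8-o(1)$.

Every set satisfies $|\R|\{1-\FDP(\R)\}=m_1\POW(\R)$, and so
\[
\big||\widehat\R|-|\R_{ora}(t)|\big|\,\{1-\FDP(\R_{ora}(t))\}\le m\,\mathrm{ERR}(\widehat\R).
\]
Each index is non-null with probability $1/4$, so $1-\FDP(\R_{ora}(t))\ge|\R_{ora}(t)\cap\I_1|/m\ge t/8$ with probability tending to one. This proves (b).

(c) Let $\mathcal A=\{1,\ldots,\lfloor m/2\rfloor\}$. In the first model, $u_j=0$ on $\mathcal A$ and $u_j=\mu$ elsewhere. In the second, $u_j=-\mu$ on $\mathcal A$ and $u_j=0$ elsewhere. The data of one model are obtained from those of the other by shifting $\zeta\sim N(0,1)$ by $\mu$. So the two sequences of laws are mutually contiguous. In both, the oracle FDP tends to $f=t/\{t+P(|G+\mu|\ge T)\}\in(0,1/2)$. If $\FDP(\widehat\R)\to_pf$ in both, then by contiguity the fractions of $\widehat\R$ inside and outside $\mathcal A$ both tend to $f$ in the first model. This is impossible, because their sum is $0$ or $1$.\qed

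\subsection*{Proof of Corollary \ref{cor}}

On $\mathcal P(\mu)$ we have $W(\mu')=0$ for $\mu'\le\mu$. Suppose first that $L=\log m$ and $\mu=o(\sqrt L)$. The arguments of $\sinh$ in $r(\mu)$ and $\underline r(\mu)$ both equal
\[
\mu\sqrt L\,\big\{1+O\big((\log L+\mu^2)/L\big)\big\}.
\]
The relative error tends to zero, and the absolute error is bounded if $\mu=O(L^{1/6})$. Also $m^{-1/2}$ is negligible in this range. If $\mu\ge2\sqrt{\log m}$, then $r(\mu)=0$. Finally, if $L<\log m$ and $\mu$ is bounded away from zero, then $r(\min\{\mu,1\})\le C\exp(-cn^{1/4}/\log^2n)$ and $r_\alpha=O(n^{-1/2})$. In each case the claims follow from Theorem \ref{t1}(a) and Theorem \ref{t2}(a), (b).\qed

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Bai, J. and Ng, S. (2002). Determining the number of factors in approximate factor models. \emph{Econometrica} 70.

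Benjamini, Y. and Hochberg, Y. (1995). Controlling the false discovery rate: a practical and powerful approach to multiple testing. \emph{J. R. Stat. Soc. B} 57.

Cai, T. T. and Jin, J. (2010). Optimal rates of convergence for estimating the null density and proportion of nonnull effects in large-scale multiple testing. \emph{Ann. Statist.} 38.

Carpentier, A., Delattre, S., Roquain, E. and Verzelen, N. (2021). Estimating minimum effect with outlier selection. \emph{Ann. Statist.} 49.

Du, M. and Wu, L. (2020). A factor-adjusted multiple testing of general alternatives. arXiv:2010.09589.

Efron, B. (2007). Correlation and large-scale simultaneous significance testing. \emph{J. Amer. Statist. Assoc.} 102.

Fan, J., Han, X. and Gu, W. (2012). Estimating false discovery proportion under arbitrary covariance dependence. \emph{J. Amer. Statist. Assoc.} 107.

Fan, J., Ke, Y., Sun, Q. and Zhou, W.-X. (2019). FarmTest: factor-adjusted robust multiple testing with approximate false discovery control. \emph{J. Amer. Statist. Assoc.} 114.

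Friguet, C., Kloareg, M. and Causeur, D. (2009). A factor model approach to multiple testing under dependence. \emph{J. Amer. Statist. Assoc.} 104.

Guo, Z., Kang, H., Cai, T. T. and Small, D. S. (2018). Confidence intervals for causal effects with invalid instruments by using two-stage hard thresholding with voting. \emph{J. R. Stat. Soc. B} 80.

Harada, K. (2026). Density power factor adjustment for adaptive false discovery rate control under factor dependence. arXiv:2612.16043.

Jin, J. (2008). Proportion of non-zero normal means: universal oracle equivalences and uniformly consistent estimators. \emph{J. R. Stat. Soc. B} 70.

Jin, J. and Cai, T. T. (2007). Estimating the null and the proportion of nonnull effects in large-scale multiple comparisons. \emph{J. Amer. Statist. Assoc.} 102.

Kotekal, S. and Gao, C. (2024). Optimal estimation of the null distribution in large-scale inference. arXiv:2401.06350.

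Lan, W. and Du, L. (2019). A factor-adjusted multiple testing procedure with application to mutual fund selection. \emph{J. Bus. Econom. Statist.} 37.

Leek, J. T. and Storey, J. D. (2008). A general framework for multiple testing dependence. \emph{Proc. Natl. Acad. Sci.} 105.

Lepski, O. V. (1990). On a problem of adaptive estimation in Gaussian white noise. \emph{Theory Probab. Appl.} 35.

Roquain, E. and Verzelen, N. (2022). False discovery rate control with unknown null distribution: is it possible to mimic the oracle? \emph{Ann. Statist.} 50.

Storey, J. D., Taylor, J. E. and Siegmund, D. (2004). Strong control, conservative point estimation and simultaneous conservative consistency of false discovery rates: a unified approach. \emph{J. R. Stat. Soc. B} 66.

van der Maas, G. J. (1954). A simplified calculation for Dolph--Tchebycheff arrays. \emph{J. Appl. Phys.} 25.

Wang, J., Zhao, Q., Hastie, T. and Owen, A. B. (2017). Confounder adjustment in multiple hypothesis testing. \emph{Ann. Statist.} 45.

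\endgroup
\end{document}
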